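\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\Id{\mathrm{I}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cI{\mathcal{I}}
\newcommand\cK{\mathcal{K}}
\newcommand\cX{\mathcal{X}}
\newcommand\wt{\widetilde}
\newcommand\wh{\widehat}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\diag{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convex Coordinates and Sharp Posterior Rates for\\ Probabilistic Contrastive Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic contrastive principal component analysis (PCPCA) fits a $d$-factor model in $\RR^D$ by maximizing a ratio of foreground and background likelihoods. Li, Jones and Engelhardt found the maximizer, and gave the rate $N^{-1/2}$ for the Gibbs posterior based on $N$ samples from a fixed Gaussian population. We strengthen both results. We give explicit coordinates in which the whole PCPCA loss is convex and separates into three terms. With them we obtain a non-asymptotic contraction rate that is an explicit function of the spectrum. It needs no Gaussianity, no eigengap and no lower bound on the noise variance in the prior. It has no logarithmic factor, and for sub-Gaussian data it allows $d$ and $D$ to be proportional to $N$. A matching local minimax lower bound shows that no procedure has a better rate. The rate ranges from $(dD/N)^{1/2}$, when the contrast has factor form, to $(d^2D/N)^{1/4}$ in the worst case.
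\end{abstract}

\section{Introduction}

Contrastive dimension reduction looks for variation that is strong in a foreground sample and weak in a background sample. Contrastive PCA \citep{abid} does this by diagonalizing a weighted difference of two covariance matrices. PCPCA \citep{lje,lje24} is its model-based version, and it reduces to probabilistic PCA (PPCA, \citealp{tb}) when the background has weight zero. \citet{hawke} survey the area.

The theory of PCPCA consists of two main results. Theorem 3 of \citet{lje} gives the maximizer of the relative likelihood in closed form. Their Theorem 5 states that the Gibbs posterior contracts at rate $N^{-1/2}$ in the risk divergence. There the population is Gaussian and fixed, and the prior keeps the noise variance away from zero. In applications the dimension is large, neighboring eigenvalues are close, and the difference of two covariance matrices has no reason to be of factor form. A rate for a fixed population does not show what these features cost.

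Existing posterior theory does not settle the question. The general theorems of \citet{sm} rest on exponential moment and prior mass conditions, while the prior here is improper and the parametrization can be singular. \citet{winter} study Gibbs posteriors for PCA in fixed dimension, and \citet{gz} treat a correctly specified sparse spiked model. \citet{drton} study the asymptotic marginal likelihood of PPCA through singular learning theory, and \citet{wy} use that theory to bound the risk of Gibbs posteriors. The closest work on rates concerns the reconstruction error of ordinary PCA. \citet{rw} found both slow and fast regimes for it, including the worst-case order $d\sqrt{D/N}$. Sums of inverse eigenvalue gaps appear in their work, in the lower bounds of \citet{wahl}, and in \citet{elhanchi}. These papers concern the estimation of a subspace, without variance parameters or a posterior.

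This paper makes three contributions. First, we extend the closed form of the maximizer to a closed form of the entire loss, which is convex after a change of variables. Second, we show that the Gibbs posterior contracts at the rate $\varepsilon_N$ given by
\begin{equation}\label{eq:rate}
\varepsilon_N^2=\frac{dD}{N}+\frac{\lambda_{d+1}-1}{N}\sum_{i\le d<j}\frac{1}{\lambda_i-\lambda_j+\rho}.
\end{equation}
Here $\lambda_1\ge\dots\ge\lambda_D$ are the eigenvalues of the population contrast, scaled so that the last $D-d$ have mean one, and $\rho$ is given in Definition \ref{def:rate}. Third, we prove that \eqref{eq:rate} is the local minimax rate for Gaussian populations.

Section 2 recalls the model. Section 3 introduces the convex coordinates, and Section 4 gives the upper and lower bounds on the rate. Section 5 discusses limitations. All proofs are collected in the Appendix.

\section{Background}

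Throughout, $1\le d<D$. For a symmetric $D\times D$ matrix $S$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, put
\[
\Lambda=\diag(\lambda_1,\dots,\lambda_d),\qquad \bar\lambda=\bar\lambda(S)=\frac1{D-d}\sum_{j>d}\lambda_j .
\]
We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. The principal submatrix of $E$ on an index set $\cI$ is $E_\cI$.

\subsection{Probabilistic contrastive PCA (PCPCA)}

The data are pairs $(x_k,\alpha_k)\in\RR^D\times\{0,1\}$, $k\le N$. There are $n$ foreground points, with $\alpha_k=0$, and $m=N-n$ background points. For a tuning parameter $\gamma\ge0$, let $\omega_k=1$ on the foreground and $\omega_k=-\gamma$ on the background. Put
\[
\nu=\sum_k\omega_k=n-\gamma m,\qquad \wh S=\frac1\nu\sum_k\omega_kx_kx_k^\top .
\]
The parameter is $\theta=(W,\sigma^2)\in\RR^{D\times d}\times(0,\infty)$. It defines a centered Gaussian law with precision matrix $\Omega_\theta=(WW^\top+\sigma^2\Id)^{-1}$. PCPCA maximizes the foreground likelihood divided by the $\gamma$th power of the background likelihood. Up to a constant, the logarithm of this ratio is
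\[
l(\theta)=-\frac\nu2L_{\wh S}(\theta),\qquad\text{where}\quad L_S(\theta)=\langle S,\Omega_\theta\rangle-\log|\Omega_\theta| .
\]
The matrix $\wh S$ may be indefinite. If $\nu>0$ and $\bar\lambda(\wh S)>0$, the maximizer found by \citet{lje} keeps the top $d$ eigenvalues of $\wh S$ and replaces the others by their mean.

\subsection{Gibbs posterior}

For a learning rate $w>0$, the Gibbs posterior under the flat prior is
\[
\Pi_N(d\theta)\propto e^{w\,l(\theta)}\,\mathbf 1\{\sigma^2\ge\sigma_0^2\}\,dW\,d\sigma^2 .
\]
We allow $\sigma_0=0$. Let the pairs be i.i.d.\ from a law $P$ with foreground probability $\beta$, and let $C_F$ and $C_B$ be the second moment matrices of the two groups. Define
\begin{equation}\label{eq:pop}
\nu_0=\beta-(1-\beta)\gamma,\qquad S=\frac{\beta C_F-(1-\beta)\gamma C_B}{\nu_0}.
\end{equation}
Up to a constant the risk is $R(\theta)=\frac{\nu_0}2L_S(\theta)$, and the risk divergence is $(R(\theta)-\min R)^{1/2}$. The posterior contracts at rate $\varepsilon_N$ if $\Pi_N\{R-\min R>M_N\varepsilon_N^2\}\to0$ in probability whenever $M_N\to\infty$.

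\section{A deeper look at PCPCA}

In this section $S=U\diag(\lambda_1,\dots,\lambda_D)U^\top$ is any symmetric matrix, with $U$ orthogonal. The results apply both to the sample and to the population.

\subsection{Convex coordinates}

Let $h(x)=x-1-\log x$. For a matrix $Z$ with rows indexed by $j=d+1,\dots,D$ and columns by $i=1,\dots,d$, put
\[
q(Z)=\sum_{i\le d<j}(\lambda_i-\lambda_j)Z_{ji}^2 .
\]
With $s$ real and $T$ a symmetric $d\times d$ matrix, let
\[
\cK=\{(s,T,Z):\ T\succ0,\ G\succeq0\},\qquad G=s\Id-T-Z^\top Z .
\]
This set is convex, because $u^\top Gu$ is concave in $(s,T,Z)$ for each vector $u$.

\begin{theorem}\label{thm:convex}
For $(s,T,Z)\in\cK$ and an orthogonal $d\times d$ matrix $O$, define $\theta$ by
\begin{equation}\label{eq:chart}
\sigma^2=\frac1s,\qquad W=s^{-1/2}\,U\begin{pmatrix}G^{1/2}\\ Z\end{pmatrix}T^{-1/2}O .
\end{equation}
\begin{enumerate}
\item[(a)] Every $\theta$ arises in this way, and $L_S$ is the following convex function on $\cK$:
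\[
L_S(\theta)=\tr(\Lambda T)-\log|T|+(D-d)(\bar\lambda s-\log s)+q(Z).
\]
\item[(b)] $L_S$ is bounded below if and only if $\bar\lambda>0$. In that case the minimum is attained, every local minimizer is global, and
\begin{equation}\label{eq:normal}
f_S(\theta):=L_S(\theta)-\min L_S=\tr h(\Lambda^{1/2}T\Lambda^{1/2})+(D-d)\,h(\bar\lambda s)+q(Z).
\end{equation}
The minimizing covariance matrix is unique if and only if $\lambda_d>\lambda_{d+1}$ or $\lambda_{d+1}=\bar\lambda$.
\item[(c)] With $dO$ the Haar measure, $dW\,d\sigma^2$ is a constant multiple of
\[
p(s,T)\,|G|^{-1/2}\,ds\,dT\,dZ\,dO,\qquad p(s,T)=s^{-2-d(D-d-1)/2}\,|T|^{-(D+d+1)/2}.
\]
\end{enumerate}
\end{theorem}

See Appendix \ref{pf:convex} for the proof. The three terms of \eqref{eq:normal} vanish at $(1/\bar\lambda,\Lambda^{-1},0)$. For $S=\wh S$, inserting this point in \eqref{eq:chart} gives the formulas in Theorem 3 of \citet{lje}.

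\begin{remark}
For PPCA, the stability of stationary points was analyzed by \citet{tb}. Hidden convexity of a quadratic form on a sphere is classical \citep{bt}, and $q$ is a coordinate form of the excess reconstruction error in \citet[Lemma 2.6]{rw}. The chart \eqref{eq:chart} makes the loss jointly convex in the subspace, the factor variances and the noise variance. It depends on $U$, so it does not replace the eigendecomposition in computation.
\end{remark}

\subsection{The volume of near-minimizers}

The spread of a Gibbs posterior is governed by the integrals
\[
J_S(a)=\int_{\sigma^2\ge\sigma_0^2}e^{-af_S(\theta)}\,dW\,d\sigma^2 .
\]
Their size depends on which eigenvalues are close, but the ratio of two of them has a uniform bound.

\begin{theorem}\label{thm:volume}
There is an absolute constant $C_0$ such that, whenever $\bar\lambda(S)>0$, $\sigma_0^2\le\bar\lambda(S)$ and $a\ge24D$,
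\[
0<J_S(a)\le e^{C_0dD}J_S(6a)<\infty .
\]
\end{theorem}

See Appendix \ref{pf:volume}. For log-concave integrands such a bound follows from a standard dilation argument (see, for example, \citealp{lv}). The work lies in the factor $|G|^{-1/2}$, which is unbounded and not log-concave.

\section{Generalized Bayesian inference}

\subsection{The Gibbs posterior for fixed data}

Apply Theorem \ref{thm:convex} to $\wh S$ and write $b=w\nu$. On $\cK\cap\{s\le\sigma_0^{-2}\}$, the posterior density of $(s,T,Z)$ is proportional to
\[
s^{\frac{b(D-d)-d(D-d-1)}2-2}e^{-\frac b2(D-d)\bar\lambda s}\ \cdot\ |T|^{\frac{b-D-d-1}2}e^{-\frac b2\tr(\Lambda T)}\ \cdot\ e^{-\frac b2q(Z)}\ \cdot\ |G|^{-1/2}.
\]
The first three factors are Gamma, Wishart and Gaussian kernels. They interact only through $G$.

\begin{corollary}\label{cor:data}
Consider any dataset with $w\nu\ge96D$, $\bar\lambda(\wh S)>0$ and $\sigma_0^2\le\bar\lambda(\wh S)$. Then $\Pi_N$ is proper, and for all $t\ge0$,
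\[
\Pi_N\{\theta:\ w(\max l-l(\theta))\ge2C_0dD+2t\}\le e^{-t}.
\]
\end{corollary}

\subsection{Contraction rate}

From now on $S$ is the population contrast \eqref{eq:pop}, with $\nu_0>0$ and $\bar\lambda(S)>0$. Rotating and rescaling the data preserves flat priors and risk differences. We therefore take
\[
S=\diag(\lambda_1,\dots,\lambda_D),\qquad\bar\lambda=1 .
\]
The risk is then minimized by the covariance $A=\diag(\Lambda,\Id_{D-d})$. For a symmetric matrix $E$ we write $\wt E=A^{-1/2}EA^{-1/2}$. The sampling noise is the centered matrix
\[
\Xi=\frac1N\sum_k\omega_kA^{-1/2}(x_kx_k^\top-S)A^{-1/2}.
\]

\begin{assumption}\label{ass}
For some $K\ge2$ we have $\gamma\le K$, $\nu_0\ge1/K$, $|\lambda_j|\le K$ for $j>d$, and $\EE\|\Xi_\cI\|^2\le K\,\#\cI/N$ for every index set $\cI$.
\end{assumption}

Constants $c,C>0$ below depend only on $K$. The assumption places no separate restriction on $\lambda_1,\dots,\lambda_d$. Every fixed $P$ with finite fourth moments satisfies it, with $K$ independent of $N$.

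We call the population \emph{sub-Gaussian} if $\gamma\le K$, $\nu_0\ge1/K$ and $\EE\exp\{(u^\top A^{-1/2}x)^2/K\}\le2$ for all unit vectors $u$. Then $u^\top\Xi u$ is an average of centered sub-exponential variables. Bernstein's inequality on a $1/4$-net \citep[Sections 2.8 and 4.4]{versh} gives
\begin{equation}\label{eq:subg}
\PP(\|\Xi_\cI\|>t)\le2\cdot9^{\#\cI}e^{-cN\min(t,t^2)} .
\end{equation}
So for $N\ge D$, Assumption \ref{ass} holds with a constant that does not depend on $d$ or $D$.

\begin{definition}\label{def:rate}
Let $\eta=\lambda_{d+1}-1\ge0$. Let $\rho$ be the smallest $r\ge0$ such that, with $1/0=\infty$,
\[
\sum_{j>d}\frac1{(\lambda_d-\lambda_j+r)^2}\le N\qquad\text{and}\qquad\sum_{i\le d}\frac1{(\lambda_i-\lambda_{d+1}+r)^2}\le N .
\]
The rate $\varepsilon_N$ is defined by \eqref{eq:rate}.
\end{definition}

The number $\eta$ measures misspecification: it is zero exactly when $S$ has the form $WW^\top+\sigma^2\Id$. The number $\rho\le\sqrt{D/N}$ acts as a floor on the eigenvalue gaps.

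\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, let $0\le\sigma_0\le1$, and let $\min(w,1)N\ge CD$. There is an event $\cA$ with $\PP(\cA^c)\le CD/N$ on which $\Pi_N$ is proper, and
\[
\EE\Big[\mathbf 1_\cA\int(R(\theta)-\min R)\,\Pi_N(d\theta)\Big]\le C\Big(\varepsilon_N^2+\frac{dD}{wN}\Big).
\]
On $\cA$ the relative likelihood has a maximizer $\wh\theta$, and $\EE[\mathbf 1_\cA(R(\wh\theta)-\min R)]\le C\varepsilon_N^2$. For a sub-Gaussian population, $\PP(\cA^c)\le4e^{-cN}$.
\end{theorem}

See Appendix \ref{pf:upper}. For fixed $w$ and $K$, Markov's inequality gives contraction at rate $\varepsilon_N$ along any sequence of populations with $\PP(\cA^c)\to0$.

\begin{corollary}\label{cor:regimes}
The rate has the following special cases.
\begin{enumerate}
\item[(a)] Fix $w$ and a population with finite fourth moments whose risk-minimizing covariance is unique. Then $\Pi_N$ contracts at rate $N^{-1/2}$, for every $\sigma_0\in[0,1]$.
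\item[(b)] If $\eta=0$, then $\varepsilon_N^2=dD/N$, however weak or strong the factors are. If $\lambda_d>\lambda_{d+1}$, then $\varepsilon_N^2\le\frac{dD}N\big(1+\frac\eta{\lambda_d-\lambda_{d+1}}\big)$.
\item[(c)] If $N\ge D$, then $\varepsilon_N^2\le Cd\sqrt{D/N}$. This order is attained when $d\le D/4$ and the first $\lfloor D/2\rfloor$ eigenvalues are twice the common value of the others.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (a) contains Theorem 5 of \citet{lje}, under their convention that the risk minimizer is unique. Our proof does not use theirs. Their verification of the sub-exponential condition applies the bound $\EE e^{-Y}\le e^{-\EE Y}$, which is the reverse of Jensen's inequality.
\end{remark}

\subsection{Optimality of the rate}

We now perturb the contrast by no more than the sampling noise. Let $\mathcal H$ be the set of symmetric $H$ such that every entry of $\wt H$ is at most $N^{-1/2}$ in absolute value, and $\|\wt H_\cI\|^2\le\#\cI/N$ for every $\cI$ of the form $\{i,\dots,d\}$, $\{d+1,\dots,j\}$ or $\{1,\dots,D\}$.

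\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold. Let the two groups be $N(0,C_F)$ and $N(0,C_B)$, with $K^{-1}A\preceq C_F\preceq KA$ and $C_B\preceq KA$, and let $N\ge CD$. For $H\in\mathcal H$, let $P_H$ be the population obtained by replacing $C_F$ with $C_F+(\nu_0/\beta)H$, and let $R_H$ be its risk. Then
\[
\inf_{\wh\theta}\ \sup_{H\in\mathcal H}\ \EE_H\big[R_H(\wh\theta)-\min R_H\big]\ge c\,\varepsilon_N^2 ,
\]
where the infimum is over all estimators, including randomized ones. Conversely, if $\sigma_0\le1$ and $wN\ge CD$, the conclusions of Theorem \ref{thm:upper} hold for $R_H$ under every $P_H$, with the same $\varepsilon_N$ and with $\PP_H(\cA^c)\le4e^{-cN}$.
\end{theorem}

See Appendix \ref{pf:lower}. A posterior draw is a randomized estimator, so the lower bound covers every prior and learning rate. The spectrum in Corollary \ref{cor:regimes}(c) meets the hypotheses with $C_F=C_B=S$. Thus for $d\le D/4$ the best uniform rate in the risk divergence is $(d^2D/N)^{1/4}$. Even in fixed dimension, no method attains $N^{-1/2}$ uniformly.

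\section{Discussion}

The PCPCA loss is convex in suitable coordinates. As a result, the posterior spread is controlled by the number of parameters alone. The remaining error comes from sampling, and close eigenvalues increase it only to the extent that the factor model is misspecified. Taking $\gamma=0$ gives the same conclusions for Bayesian PPCA under misspecification.

The results have three limitations. The constants depend on $K$, which is large if the two groups share strong directions that cancel in the contrast. The lower bound is a local minimax statement, so faster convergence remains possible at individual populations, such as those with exact ties. Finally, we require $N$ to exceed a constant multiple of $D$. Priors that exploit sparsity would be the natural way to go beyond this range.

\section{Appendix}

\subsection{Standard facts}

We freely use Weyl's monotonicity theorem, Cauchy interlacing, Ky Fan's maximum principle, von Neumann's trace inequality, and Schur's theorem that the eigenvalues of a symmetric matrix majorize its diagonal \citep{hj}. We also use the following facts.
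\begin{enumerate}
\item[(F1)] If $X\succeq0$ and $0\prec\Theta\preceq\Id$, each ordered eigenvalue of $\Theta X\Theta$ is at most the corresponding eigenvalue of $X$ (Ostrowski's theorem; \citealp[Theorem 4.5.9]{hj}).
\item[(F2)] If $X=VY^{1/2}$ is the polar decomposition of a $k\times d$ matrix with $k\ge d$, then $dX$ is a constant multiple of $|Y|^{(k-d-1)/2}\,dY\,dV$, with $dV$ uniform on orthonormal frames \citep[Theorem 2.1.14]{muir}.
\item[(F3)] Let $\xi$ have at most $k$ rows and columns, with independent uniform signs as entries, or be symmetric with such entries on and above the diagonal. Then $\PP(\|\xi\|>C(\sqrt k+u))\le4e^{-u^2}$ with $C$ absolute \citep[Section 4.4]{versh}.
\item[(F4)] For $x>0$ we have $|\log x|\le1+h(x)$ and $h(x)\ge\frac14\min\{|x-1|,(x-1)^2\}$. Also $h(x)\ge\frac12(1-x)^2$ for $x\le1$, and $h(x)\le(x-1)^2$ for $x\ge\frac12$.
\end{enumerate}
We write $h=h_++h_-$, where $h_+(x)=h(\max\{x,1\})$ is convex and nondecreasing, and $h_-(x)=h(\min\{x,1\})$ is nonincreasing. The blocks of $E$ under $\RR^D=\RR^d\oplus\RR^{D-d}$ are $E^{11}$, $E^{21}$ and $E^{22}$.

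\subsection{Proof of Theorem \ref{thm:convex}}\label{pf:convex}

\begin{proof}
We may take $U=\Id$. Fix $s=\sigma^{-2}$. The map $W\mapsto F=sW(\Id+sW^\top W)^{-1/2}$ is a bijection onto $\{F:F^\top F\prec s\Id\}$. Its inverse is $W=s^{-1/2}FT_0^{-1/2}$, where $T_0=s\Id-F^\top F$. By the Woodbury identity, $\Omega_\theta=s\Id-FF^\top$.

Write the top $d\times d$ block of $F$ in polar form $G^{1/2}O$, and the bottom block as $ZO$. Then $T=OT_0O^\top$ equals $s\Id-G-Z^\top Z$, and \eqref{eq:chart} holds. Conversely, every point of $\cK$ and every $O$ give such an $F$. We have $|\Omega_\theta|=s^{D-d}|T|$ and
\begin{align*}
\langle S,\Omega_\theta\rangle&=s\tr S-\tr\{\Lambda(s\Id-T-Z^\top Z)\}-\tr(Z^\top S^{22}Z)\\
&=(D-d)\bar\lambda s+\tr(\Lambda T)+q(Z).
\end{align*}
This proves (a), since the coefficients of $q$ are nonnegative.

If $\bar\lambda\le0$, then $L_S\to-\infty$ as $s\to\infty$ with $T$ and $Z$ fixed. If $\bar\lambda>0$, then $\Lambda\succeq\bar\lambda\Id$, so $(1/\bar\lambda,\Lambda^{-1},0)\in\cK$. This point minimizes each of the three parts of $L_S$, which gives \eqref{eq:normal}. For fixed $O$ the map \eqref{eq:chart} is continuous on $\cK$. A local minimizer of $L_S$ therefore comes from a local minimizer of a convex function, and so it is global.

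The minimizers are the points with $s=1/\bar\lambda$, $T=\Lambda^{-1}$, $q(Z)=0$ and $Z^\top Z\preceq\bar\lambda^{-1}\Id-\Lambda^{-1}$. Column $i$ of such a $Z$ vanishes if $\lambda_i>\lambda_{d+1}$ or $\lambda_i=\bar\lambda$. This gives uniqueness in the two stated cases. If $\lambda_d=\lambda_{d+1}>\bar\lambda$, exchanging the eigenvectors $d$ and $d+1$ gives a second minimizing covariance. This proves (b).

The matrices $W$ and $F$ have the same orthonormal polar factor, and $W^\top W=T_0^{-1}-s^{-1}\Id$. Hence
\[
|W^\top W|=s^{-d}|F^\top F|/|T_0|,\qquad d(W^\top W)=|T_0|^{-(d+1)}\,d(F^\top F).
\]
By (F2), $dW=s^{-d(D-d-1)/2}|T_0|^{-(D+d+1)/2}dF$. By (F2) with $k=d$, $dF$ is a constant multiple of $|G|^{-1/2}dG\,dZ\,dO$. Finally, $dG=dT$ for fixed $s$ and $Z$, and $d\sigma^2=s^{-2}ds$. This proves (c).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:volume} and Corollary \ref{cor:data}}\label{pf:volume}

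\begin{proof}[Proof of Theorem \ref{thm:volume}]
In this proof $C$ is absolute. Rescaling $S$ and $\sigma_0^2$ multiplies $J_S$ by a factor that does not depend on $a$, so we assume $\bar\lambda=1$. Let $\cK_0=\cK\cap\{s\le\sigma_0^{-2}\}$. This set is convex and contains $y_*=(1,\Lambda^{-1},0)$. Write $f$ for the right side of \eqref{eq:normal}. Dropping the constant in Theorem \ref{thm:convex}(c),
\[
J_S(a)=\int_{\cK_0}e^{-af}\,p\,|G|^{-1/2}.
\]
Put $\delta=a^{-1/2}\le\frac12$ and $M=s\Id-T$. Let $t_1\le\dots\le t_d$ be the eigenvalues of $T$, and define
\[
u_k=\max\{s-t_k,\delta s\},\qquad\pi(s,T)=p(s,T)\prod_{k\le d}u_k^{-1/2}.
\]
Since $|G|\le|M|\le\prod u_k$,
\begin{equation}\label{eq:Jlow}
J_S(6a)\ge\int_{\cK_0}e^{-6af}\pi .
\end{equation}
Steps 1 and 2 give an upper bound of the same form.

\emph{Step 1: replacing $|G|$ by $|M|$.} Fix $M\succ0$ and call the rows of $Z$ $z_1^\top,\dots,z_{D-d}^\top$. Let $M_j=M-\sum_{l<j}z_lz_l^\top$. When $Z^\top Z\prec M$,
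\[
|G|=|M|\prod_j(1-r_j^2),\qquad r_j^2=z_j^\top M_j^{-1}z_j<1 .
\]
Define
\[
Y_k=\int e^{-aq(Z)}\,\mathbf 1\{Z^\top Z\prec M\}\prod_{j\le k}(1-r_j^2)^{-1/2}\,dZ .
\]
Fix all rows except $z_k$, with $M_k\succ0$, and write $z_k=rM_k^{1/2}e$ with $e$ a unit vector. Then $r=r_k\in(0,1)$, and the normalized radial density is $d\,r^{d-1}$. For fixed $e$, the integrand of $Y_{k-1}$ is nonincreasing in $r$, because $r_1,\dots,r_{k-1}$ do not involve $z_k$. The extra factor $(1-r^2)^{-1/2}$ is increasing, and its mean is at most $2d\le\exp(d)$. Chebyshev's integral inequality gives $Y_k\le\exp(d)\,Y_{k-1}$. Iterating,
\[
J_S(a)\le e^{dD}\int_{\cK_0}e^{-af}\,p\,|M|^{-1/2}.
\]

\emph{Step 2: removing small eigenvalues of $M$.} Fix $s$ and let $\psi(x)=\max\{x,\sqrt{\delta sx}\}$. This is an increasing bijection of $(0,s)$, and almost everywhere
\[
\psi'(x)\ge\tfrac12,\qquad x^{-1/2}\le2\psi'(x)\max\{\psi(x),\delta s\}^{-1/2}.
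\]
Put $M'=\psi(M)$ and $T'=s\Id-M'$. In spectral coordinates, Lebesgue measure on symmetric matrices has density proportional to the product of the eigenvalue differences. The map $\psi$ shrinks each difference by at most a factor $2$. Therefore
\[
|M|^{-1/2}\,dM\le2^{d^2}\prod_ku_k(s,T')^{-1/2}\,dM' .
\]
Since $M\preceq M'\prec s\Id$, the point $(s,T',Z)$ lies in $\cK_0$, and $p(s,T)\le p(s,T')$.

In a common eigenbasis, $T'$ has eigenvalues $(1-\delta_k)t_k$ with $0\le\delta_k\le\delta$. Let $v_k$ be the diagonal entries of $T^{1/2}\Lambda T^{1/2}$ in that basis. By (F4),
\[
f(s,T',Z)-f(s,T,Z)=\sum_k\{h(1-\delta_k)+\delta_k(1-v_k)\}\le\sum_k\{\tfrac32\delta^2+h(v_k)\}.
\]
By Schur's theorem, $\sum_kh(v_k)\le f(s,T,Z)$. Hence $af(s,T,Z)\ge\frac a2f(s,T',Z)-d$. Changing variables gives
\begin{equation}\label{eq:Jup}
J_S(a)\le e^{CdD}\int_{\cK_0}e^{-af/2}\pi .
\end{equation}

\emph{Step 3: the weight $\pi$ varies slowly.} Let $p_*$, $\pi_*$ and $u_k^*$ be the values at $y_*$, and let $x_k=\lambda_kt_k$. The trace inequality gives $\sum_kh(x_k)+(D-d)h(s)\le f$. By (F4),
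\[
|\log(p/p_*)|\le2d(D-d)|\log s|+D\sum_k|\log x_k|\le3dD+2Df .
\]
Fact (F4) also gives $|x-1|\le\delta+5h(x)/\delta$ for all $x>0$. As $\lambda_k\ge1$ for $k\le d$,
\[
|u_k-u_k^*|\le|s-1|+|x_k-1|\le\delta(2+5af).
\]
Both $u_k$ and $u_k^*$ are at least $\delta\min\{s,1\}$, so
\[
|\log(u_k/u_k^*)|\le|\log s|+\log(3+5af)\le1+f+\log(3+5af).
\]
Sum over $k$ and use $d\log y\le y/40+d\log(40d)$. Since $a\ge24D$, we obtain
\begin{equation}\label{eq:slow}
|\log(\pi/\pi_*)|\le CdD+3Df+af/8\le CdD+af/4 .
\end{equation}

\emph{Step 4: dilation.} Let $V(a)=\int_{\cK_0}e^{-af}>0$. This is finite, because $f\ge h(s)$ and the volume of the section of $\cK$ at $s$ is a constant times a positive power of $s$. By \eqref{eq:Jlow}--\eqref{eq:slow},
\[
J_S(a)\le e^{CdD}\pi_*V(a/4),\qquad J_S(6a)\ge e^{-CdD}\pi_*V(7a).
\]
The map $y\mapsto y_*+(y-y_*)/28$ sends $\cK_0$ into itself. By convexity it divides $f$ by at least $28$. The dimension of $\cK_0$ is at most $dD+1$, so $V(a/4)\le28^{dD+1}V(7a)$. This proves the inequality. Finiteness follows from $J_S(6a)\le J_S(a)<\infty$.
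\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:data}]
With $b=w\nu$ we have $w(\max l-l)=\frac b2f_{\wh S}$. Since $J_{\wh S}$ is nonincreasing,
\[
\int e^{bf_{\wh S}/4}\,d\Pi_N=\frac{J_{\wh S}(b/4)}{J_{\wh S}(b/2)}\le e^{C_0dD}.
\]
Now apply Markov's inequality.
\end{proof}

\subsection{Three perturbation lemmas}

In Lemmas \ref{lem:gamma} and \ref{lem:kyfan}, $S$ is any diagonal matrix with ordered entries. Put $g_{ij}=\lambda_i-\lambda_j$ for $i\le d<j$. Let $\cX$ be the set of $(D-d)\times d$ matrices whose rows and columns all have norm at most one. We have
\begin{equation}\label{eq:rows}
q(X)=\sum_{i\le d}(\lambda_i-\lambda_{d+1})\|X_{\cdot i}\|^2+\sum_{j>d}(\lambda_{d+1}-\lambda_j)\|X_{j\cdot}\|^2 ,
\end{equation}
so $q$ is nondecreasing in the row and column norms. For $\tau>0$, let $\rho$ be as in Definition \ref{def:rate} with $\tau^{-2}$ in place of $N$, and put
\[
\Gamma(\tau)=\max_{X\in\cX}\Big\{\tau\sum_{i,j}X_{ji}-q(X)\Big\},\qquad\Psi(\tau)=\sum_{i\le d<j}\frac{\tau^2}{g_{ij}+\rho}.
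\]
Optimization under such row and column constraints also appears in \citet{wahl}. Note that $\varepsilon_N^2=dD/N+\eta\Psi(N^{-1/2})$.

\begin{lemma}\label{lem:gamma}
(a) For $0<t\le1$, $t^2\Gamma(\tau)\le\Gamma(t\tau)\le t\Gamma(\tau)$.

(b) There are $\lambda_1'\ge\dots\ge\lambda_D'$ whose gaps satisfy $g'_{ij}\ge(g_{ij}+\rho)/2>0$, and whose quadratic form satisfies $q'\le q+2\Psi(\tau)$ on $\cX$.

(c) $\frac14\Psi(\tau)\le\Gamma(\tau)\le\frac52\Psi(\tau)$.
\end{lemma}

\begin{proof}
(a) For the first inequality replace $X$ by $tX$. For the second use $q\ge tq$.

(b) If $\rho=0$, all gaps are positive and we take $\lambda'=\lambda$. Otherwise one of the two inequalities defining $\rho$ is an equality. Suppose that $\tau^2\sum_j(g_{dj}+\rho)^{-2}=1$. Set $\lambda_i'=\max\{\lambda_i,\lambda_{d+1}+\rho\}$ for $i\le d$, and leave the other eigenvalues unchanged. Then $g_{ij}'\ge\max\{g_{ij},\rho\}$. If $\lambda_i$ has changed, then $g_{ij}\le g_{dj}+\rho$, so
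\[
\sum_j\frac{\tau^2}{g_{ij}+\rho}\ge\frac12\sum_j\frac{\tau^2}{g_{dj}+\rho}\ge\frac\rho2\ge\frac{\lambda_i'-\lambda_i}2 .
\]
Thus $q'-q\le\sum_i(\lambda_i'-\lambda_i)\le2\Psi$ on $\cX$. The other case is symmetric, with $\lambda_j'=\min\{\lambda_j,\lambda_d-\rho\}$ for $j>d$.

(c) The matrix $X_{ji}=\tau/\{2(g_{ij}+\rho)\}$ lies in $\cX$ and gives the lower bound. By (b), $\Gamma\le\sum\tau^2/(4g'_{ij})+2\Psi\le\frac52\Psi$.
\end{proof}

Let $Q_*=\diag(\Id_d,0)$. For symmetric $E$, define
\[
\kappa(E)=\max_Q\langle S+E,Q-Q_*\rangle ,
\]
where $Q$ runs over the orthogonal projections of rank $d$. The function $\kappa$ is convex and nonnegative. By polar decomposition, each $Q$ equals $FF^\top$, where $F$ has top block $(\Id-Z^\top Z)^{1/2}$ and bottom block $Z$, with $\|Z\|\le1$. Put $Y=Q^{21}=Z(\Id-Z^\top Z)^{1/2}$. Then
\begin{equation}\label{eq:proj}
\langle S+E,Q-Q_*\rangle=2\langle E^{21},Y\rangle+\tr(Z^\top E^{22}Z)-\tr(ZE^{11}Z^\top)-q(Z).
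\end{equation}
Both $Y$ and $Z$ lie in $\cX$. Since $Y^\top Y\preceq Z^\top Z$ and $YY^\top\preceq ZZ^\top$, equation \eqref{eq:rows} gives $q(Y)\le q(Z)$.

Call a random symmetric matrix $E$ \emph{$\tau$-regular} if $\EE E_{kl}^2\le\tau^2$ for all $k,l$, and $\EE\|E_\cI\|^2\le\tau^2\#\cI$ for every $\cI$ of the form $\{i,\dots,d\}$ or $\{d+1,\dots,j\}$. No centering or independence is required.

\begin{lemma}\label{lem:kyfan}
If $E$ is $\tau$-regular, then $\EE\kappa(E)\le224\,\Gamma(\tau)$.
\end{lemma}

\begin{proof}
Let $X$ be a random symmetric $r\times r$ matrix whose leading $k\times k$ blocks $X_{(k)}$ satisfy $\EE\|X_{(k)}\|^2\le\tau^2k$. Let $0<g_1\le\dots\le g_r$. We claim that
\begin{equation}\label{eq:dyadic}
\EE\max_{\|z\|\le1}\Big\{z^\top Xz-\frac13\sum_kg_kz_k^2\Big\}\le12\tau^2\sum_k\frac1{g_k}.
\end{equation}
Split $z=\sum_{l\ge0}z^{(l)}$, with $z^{(l)}$ supported on $2^l\le k<2^{l+1}$, and let $k_l=\min\{2^{l+1},r\}$. Then
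\[
z^\top Xz=\sum_l(z^{(l)})^\top X\Big(z^{(l)}+2\sum_{l'<l}z^{(l')}\Big)\le2\sum_l\|z^{(l)}\|\,\|X_{(k_l)}\| .
\]
So the maximum in \eqref{eq:dyadic} is at most $3\sum_l\|X_{(k_l)}\|^2/g_{2^l}$. Its mean is at most $6\tau^2\sum_l2^l/g_{2^l}\le12\tau^2\sum_k1/g_k$, as claimed.

In \eqref{eq:proj}, replace $q$ by the form $q'$ of Lemma \ref{lem:gamma}(b), at a cost of $2\Psi$. Assign one third of $q'(Z)$ to each of the other three terms. For the first,
\[
2\langle E^{21},Y\rangle-\tfrac13q'(Z)\le2\langle E^{21},Y\rangle-\tfrac13q'(Y)\le3\sum_{i,j}E_{ji}^2/g'_{ij}.
\]
For the second, apply \eqref{eq:dyadic} to each column of $Z$ with $X=E^{22}$. For the third, apply it to each row of $Z$ with $X=-E^{11}$, listing the indices in reverse order. Altogether,
\[
\EE\kappa(E)\le27\sum_{i,j}\tau^2/g'_{ij}+2\Psi\le56\Psi\le224\,\Gamma .\qedhere
\]
\end{proof}

We return to the population contrast, with $\bar\lambda=1$ and $|\lambda_j|\le K$ for $j>d$. The function $\Phi(S)=-\inf_\theta L_S(\theta)$ is convex and invariant under orthogonal conjugation. Define
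\begin{equation}\label{eq:B}
\cB(E)=\Phi(S+E)-\Phi(S)+\langle E,A^{-1}\rangle=\sup_\theta\big\{-\langle E,\Omega_\theta-A^{-1}\rangle-f_S(\theta)\big\}\ge0 .
\end{equation}
Let $\|E\|_\star^2$ be the sum of the $\min\{2d,D\}$ largest squared singular values of $E$. It is at most $\min\{2d\|E\|^2,\|E\|_F^2\}$. It bounds the squared Frobenius norm of every compression of $E$ to at most $2d$ dimensions. Also $\|\Theta E\Theta\|_\star\le\|\Theta\|^2\|E\|_\star$.

\begin{lemma}\label{lem:B}
Let $c_1=1/(8K+10)$.

(a) If $\|\wt E\|\le c_1$, then $\bar\lambda(S+E)\ge\frac12$ and $\cB(E)\ge\eta\,\kappa(E)/K$.

(b) If $\wt E$ is $\tau$-regular and $\|\wt E\|\le c_1$ almost surely, then
\[
\EE\cB(E)\le C\big\{\eta\Gamma(\tau)+\tau^2d(D-d)+\EE\|\wt E\|_\star^2\big\}.
\]
\end{lemma}

\begin{proof}
Let $\mu=\lambda_{d+1}\in[1,K]$. Let $\hat\lambda_k$ be the ordered eigenvalues of $S+E$, and let $v=\bar\lambda(S+E)$. By Ky Fan's principle,
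\begin{equation}\label{eq:kv}
\kappa(E)=\sum_{i\le d}(\hat\lambda_i-\lambda_i-E_{ii})=\tr E^{22}-(D-d)(v-1).
\end{equation}

\emph{Step 1: truncating large eigenvalues.} Let $S^\circ=\diag(\min\{\lambda_k,\mu+1\})$. Define the diagonal matrix $0\prec\Theta\preceq\Id$ by
\[
\Theta^2=\{S^\circ+(K+1)\Id\}\{S+(K+1)\Id\}^{-1},
\]
and put $E^\circ=\Theta E\Theta$. Since $\Theta^2A\preceq(2K+2)\Id$, we have $\|E^\circ\|\le(2K+2)\|\wt E\|\le1$ and $\|E^\circ\|_\star\le C\|\wt E\|_\star$. Thus
\[
\Theta\{S+E+(K+1)\Id\}\Theta=S^\circ+E^\circ+(K+1)\Id\succeq0 .
\]
By (F1), $\bar\lambda(S^\circ+E^\circ)\le v$. The lower right blocks of $S$ and $E$ are unchanged. So \eqref{eq:kv} gives $\kappa(E)\le\kappa^\circ(E^\circ)$, where $\kappa^\circ$ and $\Gamma^\circ$ are defined from $S^\circ$.

Each $Q-Q_*$ has norm at most one and rank at most $2\min\{d,D-d\}$, and $\langle S^\circ,Q-Q_*\rangle\le0$. Hence
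\[
\kappa(E)\le2(D-d)\|E^\circ\|,\qquad\kappa(E)^2\le2(D-d)\|E^\circ\|_\star^2 .
\]
The first bound and \eqref{eq:kv} give $|v-1|\le(4K+5)c_1=\frac12$. The second bound and (F4) then give
\begin{equation}\label{eq:v}
(D-d)h(v)\le2\sum_{j>d}E_{jj}^2+C\|\wt E\|_\star^2 .
\end{equation}
Every gap changed by the truncation remains at least one, so $\Gamma^\circ(\tau)\le\Gamma(\tau)+\tau^2d(D-d)/4$. In case (b), $E^\circ$ is $C\tau$-regular, and Lemmas \ref{lem:gamma}(a) and \ref{lem:kyfan} give
\begin{equation}\label{eq:Ek}
\EE\kappa(E)\le C\{\Gamma(\tau)+\tau^2d(D-d)\}.
\end{equation}

\emph{Step 2: an exact identity.} By Theorem \ref{thm:convex},
\[
\Phi(S+E)=-\sum_{i\le d}\log\hat\lambda_i-(D-d)\log v-D .
\]
Substituting this in \eqref{eq:B} and using both forms of \eqref{eq:kv},
\begin{equation}\label{eq:identity}
\cB(E)=\frac\eta\mu\,\kappa(E)+(D-d)h(v)+\mathcal R,
\end{equation}
where
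\[
\mathcal R=\sum_{i\le d}\Big\{h(\hat\lambda_i/\mu)-h(\lambda_i/\mu)-\Big(\frac1\mu-\frac1{\lambda_i}\Big)E_{ii}\Big\}.
\]
The numbers $\hat\lambda_i$, $i\le d$, weakly majorize the numbers $\lambda_i+E_{ii}$. Therefore
\[
\sum_{i\le d}h(\hat\lambda_i/\mu)\ge\sum_{i\le d}h_+\big((\lambda_i+E_{ii})/\mu\big).
\]
Bounding $h_+$ below by its tangent at $\lambda_i/\mu\ge1$ shows that $\mathcal R\ge0$. This proves (a).

\emph{Step 3: the remainder.} We show that $\mathcal R\le2\|\wt E\|_\star^2$. Part (b) then follows from \eqref{eq:v}--\eqref{eq:identity}.

By interlacing and (F1), $\hat\lambda_i/\mu$ is at least the $i$th eigenvalue of $\Id+\wt E^{11}$. So by (F4),
\[
\sum_{i\le d}h_-(\hat\lambda_i/\mu)\le\|\wt E^{11}\|_F^2\le\|\wt E\|_\star^2 .
\]
To treat $h_+$, let $S'=\diag(\Lambda,\mu\Id)$ and $E'=S'^{-1/2}ES'^{-1/2}$. Since $S'\succeq A$, we have $\|E'\|\le\frac12$ and $\|E'\|_\star\le\|\wt E\|_\star$. Since $S'\succeq S$, the eigenvalues $\hat\lambda_k'$ of $S'+E$ satisfy $\hat\lambda_k'\ge\hat\lambda_k$. Let $\Omega$ have the eigenvectors of $S'+E$, with eigenvalues $1/\max\{\hat\lambda_i',\mu\}$ for $i\le d$ and $1/\mu$ otherwise. Then
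\begin{align*}
\sum_{i\le d}h_+(\hat\lambda_i'/\mu)&=\log|\mu\Omega|+\langle\mu^{-1}\Id-\Omega,\ S'+E\rangle,\\
\sum_{i\le d}\Big\{h(\lambda_i/\mu)+\Big(\frac1\mu-\frac1{\lambda_i}\Big)E_{ii}\Big\}&=\log|\mu S'^{-1}|+\langle\mu^{-1}\Id-S'^{-1},\ S'+E\rangle .
\end{align*}
The first line minus the second equals $\log|\Id+Y|-\langle Y,\Id+E'\rangle$, where $Y=S'^{1/2}\Omega S'^{1/2}-\Id$. Both $\Omega$ and $S'^{-1}$ differ from $\mu^{-1}\Id$ by a matrix of rank at most $d$, so $Y$ has rank at most $2d$. Let $y_k>-1$ be its nonzero eigenvalues, and let $e_k$ be the corresponding diagonal entries of $E'$ in its eigenbasis. The difference is
\[
\sum_k\{\log(1+y_k)-y_k(1+e_k)\}\le\sum_kh(1+e_k)\le\sum_ke_k^2\le\|E'\|_\star^2 ,
\]
where the first inequality maximizes over each $y_k$. Adding the bounds for $h_-$ and $h_+$ completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:regimes}}\label{pf:upper}

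\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let
\[
\cA=\{\nu\ge N\nu_0/2,\ \|\Xi\|\le c_1/(8K)\}.
\]
Chebyshev's inequality gives $\PP(\cA^c)\le CD/N$. In the sub-Gaussian case, Hoeffding's inequality and \eqref{eq:subg} give $\PP(\cA^c)\le4e^{-cN}$.

Work on $\cA$, and put $E=\wh S-S$. Then $\wt E=(N/\nu)\Xi$ and $N/\nu\le2K$, so $\|\wt E\|\le c_1/4$. Let $X=\cB(2E)+\cB(-2E)$. Apply Lemma \ref{lem:B}(b) to $\pm2E\mathbf 1_\cA$ with $\tau=CN^{-1/2}$, using $\|\cdot\|_\star^2\le2d\|\cdot\|^2$. Together with Lemma \ref{lem:gamma}, this gives
\begin{equation}\label{eq:X}
\EE[\mathbf 1_\cA X]\le C\varepsilon_N^2 .
\end{equation}
By \eqref{eq:B}, $|\langle E,\Omega_\theta-A^{-1}\rangle|\le\frac12f_S(\theta)+\frac12X$ for all $\theta$. Let $\theta_*$ have covariance $A$. Then
\begin{equation}\label{eq:sandwich}
\tfrac12f_S(\theta)-\tfrac12X\le L_{\wh S}(\theta)-L_{\wh S}(\theta_*)\le\tfrac32f_S(\theta)+\tfrac12X .
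\end{equation}
The posterior density is proportional to $\exp(-\frac b2L_{\wh S})$, where $b=w\nu\ge wN/(2K)\ge192D$. By \eqref{eq:sandwich} and Theorem \ref{thm:volume}, the posterior is proper and
\[
\int e^{bf_S/8}\,d\Pi_N\le e^{bX/2}\,\frac{J_S(b/8)}{J_S(3b/4)}\le e^{bX/2+C_0dD}.
\]
Jensen's inequality gives $\int f_S\,d\Pi_N\le4X+8C_0dD/b$. Since $R-\min R=\frac{\nu_0}2f_S\le f_S$, the posterior bound follows from \eqref{eq:X}.

By Lemma \ref{lem:B}(a), $\bar\lambda(\wh S)>0$ on $\cA$, so $\wh\theta$ exists. The left inequality in \eqref{eq:sandwich} gives $f_S(\wh\theta)\le X$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regimes}]
Part (b) is immediate from \eqref{eq:rate}. By Theorem \ref{thm:convex}(b), uniqueness means that $\eta=0$ or $\lambda_d>\lambda_{d+1}$, so (a) follows from (b) and Theorem \ref{thm:upper}.

The column constraints give $\Gamma(\tau)\le\tau d\sqrt D$, which proves the upper bound in (c). In the stated example $\eta\ge1/3$, and $r=\lfloor D/2\rfloor-d$ is at least $\max\{d,D/6\}$. Take $X_{ji}=r^{-1/2}$ for $j\le d+r$ and zero otherwise. Then $X\in\cX$ and $q(X)=0$, so $\Gamma(\tau)\ge\tau d\sqrt{D/6}$. Now use Lemma \ref{lem:gamma}(c).
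\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\begin{proof}
For $N\ge CD$, every $H\in\mathcal H$ has $\|\wt H\|\le c_1/4$. Since $\nu_0\le\beta$, the foreground covariance of $P_H$ lies between $A/(2K)$ and $2KA$. The contrast of $P_H$ is $S+H$, so $R_H-\min R_H=\frac{\nu_0}2f_{S+H}$.

We first prove the uniform upper bound. Define $\Xi$ with $S+H$ in place of $S$, keeping $A$. It satisfies \eqref{eq:subg} under $P_H$. The proof of Theorem \ref{thm:upper} applies to $E=\wh S-S$, for which now $\wt E=\wt H+(N/\nu)\Xi$, and it bounds $f_S$ as before. By \eqref{eq:B},
\[
f_{S+H}(\theta)=f_S(\theta)+\langle H,\Omega_\theta-A^{-1}\rangle+\cB(H)\le2f_S(\theta)+\cB(-H)+\cB(H).
\]
The last two terms are at most $C\varepsilon_N^2$ by Lemma \ref{lem:B}(b).

For the lower bound we use a prior on signs, as in Assouad's method \citep{tsy}.

\emph{Step 1: the prior.} Let $0<t\le(64K)^{-1/2}$ be a constant, to be chosen in terms of $K$. Let $\xi$ be a $(D-d)\times d$ matrix of independent uniform signs. Let $\xi'$ be an independent symmetric $d\times d$ matrix of such signs. Consider the conditions
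\[
\|\xi\|\le r\sqrt D,\qquad\|\xi'_{\{i,\dots,d\}}\|\le r\sqrt{d-i+1}\quad\text{for all }i\le d .
\]
By (F3) and a union bound, there is $r_0=r_0(t)\ge3$ such that both hold for $r=r_0-2$ with probability at least $1-t^2/2$. Let $\zeta=\xi$ if the first condition holds for $r=r_0$, and $\zeta=0$ otherwise. Define $\zeta'$ from $\xi'$ and the second condition in the same way. Put
\[
\wt H=\delta\begin{pmatrix}t\zeta'&\zeta^\top\\ \zeta&0\end{pmatrix},\qquad\delta=\frac{c_2}{\sqrt N},\qquad c_2=\min\Big\{\frac1{2r_0},\frac t{6K}\Big\}.
\]
Then $H\in\mathcal H$, and $H$ has the same law as $-H$.

Draw the data from $P_H$, and let $E=\EE[H\mid\text{data}]$. The loss is affine in $S$, so for any estimator the conditional mean of $L_{S+H}(\wh\theta)$ given the data is at least $-\Phi(S+E)$. Since $H$ and $E$ have mean zero,
\begin{equation}\label{eq:gap}
\EE f_{S+H}(\wh\theta)\ge\EE\Phi(S+H)-\EE\Phi(S+E)=\EE\cB(H)-\EE\cB(E).
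\end{equation}
We compare both terms with
\[
\Delta=\delta^2\{t^2d^2+d(D-d)\}+\eta\Gamma(\delta).
\]

\emph{Step 2: the dimension term.} The law of $H$ is invariant under permutations of the last $D-d$ coordinates, and the average of $S$ over these permutations is $A$. Convexity and invariance of $\Phi$ give $\EE\Phi(S+H)\ge\EE\Phi(A+H)$. Also $\Phi(S)=\Phi(A)$.

The lower right block of $A+H$ is the identity, so by interlacing at most $d$ eigenvalues of $A+H$ exceed one. Raising the other eigenvalues to one gives a covariance of the form $WW^\top+\Id$. Evaluating the loss there, and then using (F1),
\begin{align*}
\Phi(A+H)-\Phi(A)&\ge-\log|\Id+\wt H|-\tr h_-(A+H)\\
&\ge-\log|\Id+\wt H|-\tr h_-(\Id+\wt H)=\tr h_+(\Id+\wt H)-\tr\wt H .
\end{align*}
By (F4) and the symmetry of $H$,
\begin{equation}\label{eq:gain1}
\EE\cB(H)\ge\tfrac18\EE\|\wt H\|_F^2\ge\tfrac1{16}\delta^2\{t^2d^2+2d(D-d)\}.
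\end{equation}

\emph{Step 3: the spectral term.} Let $H_0(\xi)$ be the symmetric matrix with zero diagonal blocks and entries $\delta\sqrt{\lambda_i}\,\xi_{ji}$ for $i\le d<j$. Let $X^*\in\cX$ have nonnegative entries and attain $\Gamma(\delta)$, and put $X_{ji}=\frac12X^*_{ji}\xi_{ji}$. In \eqref{eq:proj} take $Z=X(\Id+X^\top X)^{-1/2}$, so that $Y=X(\Id+X^\top X)^{-1}$. By \eqref{eq:rows}, $q(Z)\le q(X)=q(X^*)/4$. Differentiation gives
\[
\frac{\partial Y_{ji}}{\partial X_{ji}}=\big[(\Id+XX^\top)^{-1}\big]_{jj}\big[(\Id+X^\top X)^{-1}\big]_{ii}-Y_{ji}^2 .
\]
As $X_{ji}$ moves between $\pm X^*_{ji}/2$, all rows and columns of $X$ have norm at most $1/2$. Each of the two diagonal entries above is then at least $4/5$. Since $\|Y\|\le1/2$, the derivative is at least $1/4$. Conditioning on the other signs gives $\EE[\xi_{ji}Y_{ji}]\ge X^*_{ji}/8$. As $\lambda_i\ge1$, it follows that
\[
\EE\kappa(H_0(\xi))\ge\Gamma(\delta)/4 .
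\]

To account for the truncation, note that for every $\xi$,
\[
\kappa(H_0(\xi))\le\max_{Y\in\cX}\Big\{2\delta\sum_{i,j}\sqrt{\lambda_i}\,|Y_{ji}|-q(Y)\Big\}\le8K\Gamma(\delta)+2\delta^2d(D-d).
\]
Here Lemma \ref{lem:gamma}(a) bounds the columns with $\lambda_i\le2K$. In the other columns $g_{ij}\ge\lambda_i/2$, so each entry contributes at most $2\delta^2$. Jensen's inequality in $\zeta'$ now gives
\[
\EE\kappa(H)\ge\EE\kappa(H_0(\zeta))\ge\tfrac14\Gamma(\delta)-t^2\{8K\Gamma(\delta)+2\delta^2d(D-d)\}\ge\tfrac18\Gamma(\delta)-\tfrac1{32}\delta^2d(D-d).
\]
Apply Lemma \ref{lem:B}(a), use $\eta\le K$, and average the result with \eqref{eq:gain1}. This gives
\begin{equation}\label{eq:gain}
\EE\cB(H)\ge\Delta/(16K).
\end{equation}

\emph{Step 4: the posterior mean is small.} Choose one of the independent signs and condition on all the others. Flipping it changes each norm in Step 1 by at most $2$. So, with probability at least $1-t^2/2$, neither of its two values causes truncation.

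On that event, let $p_+$ and $p_-$ be the two densities of the sample. After conjugation by $A^{-1/2}$, the two foreground covariances $\Sigma_\pm$ satisfy $\Sigma_\pm\succeq\Id/(2K)$ and $\|\Sigma_+-\Sigma_-\|_F^2\le8\delta^2$. Bounding the Kullback--Leibler divergence by its symmetrized version,
\[
\mathrm{KL}(p_+\|p_-)\le\frac N2\tr\{\Sigma_+^{-1}(\Sigma_+-\Sigma_-)\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\}\le16K^2N\delta^2\le t^2/2 .
\]
The conditional mean of the sign, given the data and the other signs, has second moment
\[
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+\|p_-)\le t^2/2 .
\]
Off that event we bound the entry by one. By Jensen's inequality, every entry of $\EE[\zeta\mid\text{data}]$ and of $\EE[\zeta'\mid\text{data}]$ has second moment at most $t^2$. Hence
\[
\EE\|\wt E\|_F^2\le t^2\delta^2\{t^2d^2+2d(D-d)\}.
\]
Moreover $\wt E^{22}=0$. For $\cI=\{i,\dots,d\}$, Jensen's inequality and (F3) give
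\[
\EE\|\wt E_\cI\|^2\le t^2\delta^2\,\EE\|\xi'_\cI\|^2\le Ct^2\delta^2\,\#\cI .
\]
So $\wt E$ is $Ct\delta$-regular, and $\|\wt E\|\le c_1$. Lemmas \ref{lem:B}(b) and \ref{lem:gamma}(a) give $\EE\cB(E)\le Ct\Delta$, where $C$ does not depend on $t$.

Choose $t$ so that $Ct\le1/(32K)$. By \eqref{eq:gap} and \eqref{eq:gain}, $\EE f_{S+H}(\wh\theta)\ge\Delta/(32K)$. Both $t$ and $c_2$ depend only on $K$, so Lemma \ref{lem:gamma} gives $\Delta\ge c\,\varepsilon_N^2$. Since $\nu_0\ge1/K$, the lower bound follows.
\end{proof}

\end{document}
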